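# Collision-free formation control from separated initial positions with local measurements on rooted digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ kinematic points that must form a prescribed planar pattern around a target. Each agent measures, exactly and in its own frame, only the target and its neighbors in a fixed digraph with a spanning tree. Two agents may therefore approach without seeing each other. We construct discontinuous memoryless controllers that reach the formation in finite time from every initial state off the target. Any two agents with different goals that start at least $\delta$ apart stay a fixed fraction of $\delta$ apart, independently of $N$ and of the graph. The controllers are designed from the whole pattern and from $\delta$, which may not exceed the separation of the goals and the target.

The continuous-time controller allows arbitrary target motion. It uses a chosen spanning tree and needs unequal desired radii to differ by at least $\delta$. The sampled-data controller needs neither. It allows any sampling period, provided that the formation turns by at most $\pi/2$ per period and the target velocity is fed forward exactly. In continuous time, on stars with at least three leaves and distinct goals, we also prove that no memoryless solution avoids collisions from all distinct initial positions, and that our path lengths have the optimal order for distant starts.

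## I. Introduction

Robots that escort or observe a target are often asked to hold a pattern around it using onboard sensors only [2]. Wang, Li, Xia, Sun and Xie [1] studied this task for single integrators with local frames and a sensing graph that contains a directed spanning tree. Their main theorem asserts asymptotic convergence in continuous time. A second theorem asserts local exponential stability for a small sampling period and a static target. They saw no collisions in simulation and left the analysis of collisions open.

The first difficulty is global convergence, because agreement on angles has obstructions that linear consensus does not have [3]. Circular formations have been stabilized over digraphs with a spanning tree in [4]. General shapes have recently been obtained almost globally over undirected trees, with scalars exchanged between neighbors [5]. The controller of [1] itself can fail to converge on a directed ring (Section V).

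The second difficulty is that agents about to collide need not be neighbors. The collision guarantees in [6], [7], [8] concern formations on one circle, where agents interact with those next to them on the ring. The recent barrier design in [9] allows different radii. There, all nearby robots sense and communicate with each other, and the formation guarantee is local. We know of no earlier guarantee for arbitrary patterns and arbitrary fixed rooted digraphs without such proximity sensing.

This paper addresses both difficulties with the measurements of [1]. The agents first agree on the orientation of a two-lane spiral road, while each stays close to its starting point. They then drive at a common speed, inward on one lane and outward on the other, and park between the lanes. There are three results.

1. **Continuous time (Theorem 1).** We obtain global finite-time convergence with clearance $\delta/1000$, given a chosen spanning tree and the restrictions on $\delta$ stated above. No clearance can exceed $\delta$, so the order is optimal.
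2. **Sampled data (Theorem 2).** One controller serves all rooted digraphs. Under the stated conditions on rotation and feedforward, it converges globally in finitely many steps, with clearance $\delta/1600$ also between samples.
3. **Limits in continuous time (Theorem 3).** On stars with at least three leaves and distinct goals, merely distinct initial positions do not suffice, and paths as long as our spiral are unavoidable.

These gains have a cost relative to [1]. Our controllers are discontinuous, use agent labels, and are designed offline from the whole pattern. We prove no robustness to noise.

Several ingredients are borrowed. The polar decomposition follows [1], [7], square-root feedback is standard in finite-time control [10], and separating traffic by lanes is an old idea. Section IV stores information in positions, as in the theory of oblivious robots [11], [12], and uses the reset and flooding techniques of self-stabilization [13].

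Section II states the problem and describes the road. Sections III and IV treat the two controllers, Section V gives counterexamples and lower bounds, and Section VI concludes.

*Notation.* The plane is $\mathbb C$, with imaginary unit $\iota$. We write $\sigma(x)=\operatorname{sgn}(x)\sqrt{|x|}$, and $\operatorname{sat}$ clips a number to $[-1,1]$. Constants in $O(\cdot)$ are absolute.

## II. Problem formulation and preliminaries

### A. Problem formulation

Agents $i=1,\dots,N$, with $N\ge2$, and the target obey
$$\dot p_i=u_i,\qquad \dot p_0=v_0,$$
where $v_0$ is locally integrable. Write $p_i-p_0=\rho_ie^{\iota\alpha_i}$. The graph $\mathbb G$ has an edge $(j,i)$ when $j$ lies in the neighbor set $\mathcal N_i$. It is *rooted* if it contains a directed spanning tree.

The real axis of agent $i$'s frame points away from the target, and a superscript $i$ denotes coordinates in this frame. The agent measures
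$$p_0^i=-\rho_i,\qquad p_j^i=\rho_je^{\iota\hat\alpha_{ij}}-\rho_i\quad(j\in\mathcal N_i),\qquad v_0^i,$$
where $\hat\alpha_{ij}=\alpha_j-\alpha_i$ modulo $2\pi$. A *local law* gives $u_i^i$ as a time-invariant function of these current measurements. Solutions are locally absolutely continuous, have all $\rho_i>0$, and satisfy the equations almost everywhere.

**Definition 1 (Formation).** An admissible formation is given by goals $a_i=R_ie^{\iota d_i}$ with $R_i>0$. The set $\mathcal F$ consists of the states with $p_i-p_0=e^{\iota\phi}a_i$ for all $i$ and some common $\phi$. Let $\Delta$ be the least distance between distinct points of $\{0,a_1,\dots,a_N\}$. Let $\Delta_c$ be the minimum of $\Delta$ and all nonzero differences $|R_i-R_j|$.

On a rooted graph, $\mathcal F$ is the desired set of [1]. Both $\Delta$ and $\Delta_c$ are always positive.

**Definition 2 (Formation problem).** A local law *solves the formation problem* if a solution exists from every state with all $\rho_i>0$, every solution extends to $[0,\infty)$ and converges to $\mathcal F$, and $\mathcal F$ is Lyapunov stable.

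**Definition 3 (Safety).** A law is *$(\delta,c)$-safe* if, along every solution and for all $t\ge0$,

i) $|p_i(t)-p_j(t)|\ge c$ whenever $a_i\ne a_j$ and $|p_i(0)-p_j(0)|\ge\delta$;

ii) $\rho_i(t)\ge\delta/2$ whenever $\rho_i(0)\ge\delta$.

Throughout, $\omega\in\mathbb R$ is the desired rate of rotation, and
$$w=\delta/200,\qquad \beta_i=\alpha_i-\omega t,\qquad z_i=\rho_ie^{\iota\beta_i}.$$

### B. Preliminaries

**Lemma 1 (van Kampen; see [14]).** For every continuous map of the graph $K_{3,3}$ into the plane, two edges without a common vertex have intersecting images.

A *profile* is an increasing piecewise $C^1$ bijection $S:\mathbb R\to(w,\infty)$ such that

- (S1) $0<S'\le S$, for both one-sided derivatives;
- (S2) $S(\theta+2\pi)\ge S(\theta)+3w$ whenever $S(\theta)\ge6w$.

It defines a *road* with coordinates $(s,y)$:
$$s(\theta)=\int_0^\theta S,\qquad Z(s(\theta),y)=(S(\theta)+y)e^{\iota\theta},\qquad |y|\le w.$$

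**Lemma 2.** Let $z=Z(s,y)$ and $z'=Z(s',y')$.

i) $|z-z'|\le3|s-s'|+|y-y'|$.

ii) If $|z|\ge20w$ and $|z-z'|<w/5$, then $|s-s'|<w/2$ and $|y-y'|<w/2$.

*Proof.* Part i) follows from $|\partial_yZ|=1$ and $|\partial_sZ|=|S'+\iota(S+y)|/S\le\sqrt5$.

For ii), put $d=|z-z'|$, and let $\theta,\theta'$ correspond to $s,s'$. Then $\theta'=\theta+\vartheta+2\pi m$, with $m\in\mathbb Z$ and $|\vartheta|\le\arcsin(d/|z|)$. We have $d/|z|<0.01$ and $S(\theta)\le1.05|z|$. By (S1), both $|S(\theta+\vartheta)-S(\theta)|$ and $|s(\theta+\vartheta)-s(\theta)|$ are at most
$$S(\theta)(e^{|\vartheta|}-1)\le1.1d.$$
Hence $|S(\theta')-S(\theta+\vartheta)|\le2w+2.1d<3w$. Both values of $S$ exceed $6w$, so (S2) forces $m=0$. Thus $|s-s'|\le1.1d$ and $|y-y'|\le2.1d$. ∎

Given $(s^*,y^*)$ with $|y^*|\le w/4$, let $Y$ interpolate linearly between the values $-w,y^*,w$ at $x=-w,0,w$, and be constant on either side. The *route* to $Z(s^*,y^*)$ is
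$$\Gamma(x)=Z(s^*+x,Y(x)),\qquad x\in\mathbb R.$$
Its modulus is an increasing bijection from $\mathbb R$ to $(0,\infty)$. All routes share the inbound lane $y=w$ and the outbound lane $y=-w$.

**Lemma 3.** Let $\Gamma_1,\Gamma_2$ be routes with $|\Gamma_1(0)-\Gamma_2(0)|>11w$. In continuous or discrete time $t\ge t_0$, let $x_1,x_2$ move monotonically toward $0$ without passing it. Suppose that $x_1-x_2$ stays constant while both exceed $w/3$, and while both are below $-w/3$. Suppose also that, at $t_0$,
$$|\Gamma_1(x_1)-\Gamma_2(x_2)|>5w,\qquad \min\{|\Gamma_1(x_1)|,|\Gamma_1(0)|\}\ge20w.$$
Then $|\Gamma_1(x_1)-\Gamma_2(x_2)|\ge w/5$ for all $t\ge t_0$.

*Proof.* Put $s_i=s_i^*+x_i$ and $y_i=Y_i(x_i)$. Lemma 2 i) gives $|s_1^*-s_2^*|>3w$, and $|s_1-s_2|>w$ at $t_0$. By monotonicity, $|\Gamma_1(x_1)|\ge20w$ at all times.

Suppose that the distance is below $w/5$ at time $t$. Then $|s_1-s_2|<w/2$ and $|y_1-y_2|<w/2$. The first inequality gives $|x_1-x_2|>2w$, so $|x_i|>w$ for some $i$. Assume $x_i>w$, the other sign being symmetric.

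Then $y_i=w$, and the other index $j$ has $y_j>w/2$. Since $Y_j(w/3)\le w/2$, we get $x_j>w/3$. Both variables have therefore exceeded $w/3$ since $t_0$. So $s_1-s_2$ has not changed, a contradiction. ∎

## III. Control law in local frame

### A. Controller design

We first lay the road so that all goals lie between its lanes.

**Lemma 4.** If $\delta\le\Delta_c$, there is a profile for which $a_i=Z(s_i^*,y_i^*)$ with $|y_i^*|\le w/4$ for every $i$, and
$$S(\theta+7\pi)-S(\theta)\le40w\quad\text{for all }\theta. \tag{1}$$

*Proof.* Every length of at least $16w$ is a sum of lengths in $[4w,5w]$. We can therefore choose levels $5w=c_0<c_1<\cdots$, with gaps in $[4w,5w]$, that include every $R_i$.

Choose angles $\phi_n$, $n\ge1$, with increments in $[\pi,2\pi]$. If level $c_n$ carries goals, require that $\phi_n$ be the argument of one of them and that $\phi_{n+1}=\phi_n+2\pi$. This is possible because at least two free increments separate successive goal levels.

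Put $\kappa_n=10w/c_n\le10/9$. Let $S$ be

- $w+\frac{17}{4}we^{\theta-\phi_1}$ for $\theta\le\phi_1$;
- linear from $c_{n-1}+w/4$ to $c_n$ on $[\phi_n,\phi_n+\kappa_n]$;
- linear from $c_n$ to $c_n+w/4$ on $[\phi_n+\kappa_n,\phi_{n+1}]$.

The linear pieces have slopes at most $c_n/2\le c_{n-1}$ and $w/8$, respectively, so (S1) holds.

If $\theta=\phi_n+\mu\kappa_n$ with $\mu\in[0,1]$, then $\theta+2\pi\ge\phi_{n+1}+\mu\kappa_{n+1}$, and $S$ gains at least $4w$. If $\theta\in[\phi_n+\kappa_n,\phi_{n+1}]$, then $S(\theta+2\pi)\ge c_{n+1}\ge S(\theta)+15w/4$. This proves (S2).

The $\phi_n$ cut $\mathbb R$ into pieces on which $S$ gains at most $5w$. An interval of length $7\pi$ overlaps at most eight pieces, which gives (1).

Finally, distinct goals on level $c_n$ differ in angle by at least $\delta/c_n>\kappa_n$. Each thus has an argument in $[\phi_n+\kappa_n,\phi_{n+1}]$, where $|S-c_n|\le w/4$. ∎

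Let $\Gamma_i$ be the route to $a_i$, and put
$$r_i(q)=|\Gamma_i(s(q)-s_i^*)|,\qquad q_i=r_i^{-1}(\rho_i),\qquad x_i=s(q_i)-s_i^*,\qquad \psi_i=\beta_i-q_i.$$
Then
$$z_i=e^{\iota\psi_i}\Gamma_i(x_i). \tag{2}$$
So every agent is always on a rotated copy of its route. We call $\psi_i$ its *phase*. The difference $\psi_j-\psi_i=\hat\alpha_{ij}-q_j+q_i$ can be computed from local measurements, modulo $2\pi$.

Fix a spanning tree with parent map $P$. Choose any $T>0$, and set
$$\lambda=\frac{6N}{T},\qquad \varepsilon=\frac1{(12N)^2},\qquad \nu=\frac{w}{50T}.$$
Let $b$ be the $6\pi$-periodic function that equals $\varepsilon$ on $[0,\pi]$, equals $2\pi-\varepsilon$ on $[3\pi,4\pi]$, and is linear on $[\pi,3\pi]$ and $[4\pi,6\pi]$. Note that $|b'|<1$.

At the root put $\xi_i=0$. For every other agent, let $\xi_i$ be the representative of $\psi_{P(i)}-\psi_i$ in $(-b(q_i),\,2\pi-b(q_i)]$. The controller is
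$$u_i^i=r_i'(q_i)\big(g_i-\lambda\sigma(\xi_i)\big)+\iota\rho_i(\omega+g_i)+v_0^i, \tag{3}$$
where $r_i'$ is the right derivative and
$$g_i=-\frac{\nu}{S(q_i)}\max\Big\{0,1-\frac{2|\xi_i|}{\varepsilon}\Big\}\operatorname{sat}\big(\sigma(3x_i/w)\big).$$
The term $g_i$ drives the agent along its route, while phase errors are corrected radially. The function $b$ creates annuli that can be crossed quickly in one direction only. These prevent displacements from accumulating down the tree.

### B. Closed-loop dynamics

The target motion cancels, and the closed loop is
$$\dot q_i=g_i-\lambda\sigma(\xi_i),\qquad \dot\beta_i=g_i,\qquad\text{so that}\quad \dot\psi_i=\lambda\sigma(\xi_i). \tag{4}$$
This change of variables preserves solutions. Indeed, $r_i$ is locally bi-Lipschitz, and $\dot q_i=\dot\rho_i=0$ at almost every time at which $q_i$ is at a corner of $r_i$.

Using continuous lifts of the angles, put $\zeta_i=\psi_{P(i)}-\beta_i+q_i+b(q_i)$. Then
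$$\xi_i=\psi_{P(i)}-\beta_i+q_i-2\pi\big(\lceil\zeta_i/2\pi\rceil-1\big).$$
The right side of (4) is bounded, and it is continuous except where $\zeta_i\in2\pi\mathbb Z$. When $\zeta_i$ is within $\varepsilon/2$ of $2\pi\mathbb Z$, we have $|\xi_i|\ge\varepsilon/2$ and hence $g_i=0$.

### C. Analysis of convergence and safety

**Lemma 5.** Solutions of (4) exist from every state and extend to $[0,\infty)$. Along each solution, all phases are constant and equal modulo $2\pi$ for $t\ge T$.

*Proof.* We construct a local solution from the root downward, treating $\psi_{P(i)}(t)$ as known. If $\zeta_i\notin2\pi\mathbb Z$ initially, or if $i$ is the root, Peano's theorem applies.

Otherwise, keep $\beta_i$ constant. It remains to solve a scalar equation $\dot q=F(t,q)$, $q(t_0)=q_0$, where $F=-\lambda\sigma(\xi_i)$ and $|F|\le C$. Near the initial point, $F$ is Lipschitz in $q$ apart from one upward jump. So, for some $\Lambda$, the function $F+\Lambda q$ is nondecreasing and left-continuous in $q$. Apply the usual monotone iteration
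$$\dot q^{(n+1)}+\Lambda q^{(n+1)}=F(t,q^{(n)})+\Lambda q^{(n)},\qquad q^{(n+1)}(t_0)=q_0,$$
starting from $q^{(0)}=q_0-C(t-t_0)$. On a short interval the iterates increase and stay below $q_0+C(t-t_0)$. By left-continuity and dominated convergence, their limit is a solution. Since (4) is bounded, a solution has a limit at any finite endpoint and can be continued.

The root's phase is constant. Suppose that $\psi_{P(i)}$ is constant from time $t_0$. While $\zeta_i$ is near $2\pi\mathbb Z$, the angle $\beta_i$ is constant and $\zeta_i$ is a strictly increasing function of $q_i$. At or just below a multiple of $2\pi$ we have $\dot q_i<0$, and just above it we have $\dot q_i>0$. Thus $\zeta_i$ can neither remain in $2\pi\mathbb Z$ nor return to it.

For $t>t_0$ we therefore have $\dot\xi_i=-\lambda\sigma(\xi_i)$ without jumps. So $\xi_i$ vanishes permanently within time $2\sqrt{2\pi}/\lambda<T/N$. Induction down the tree completes the proof. ∎

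**Lemma 6.** Every solution satisfies $|z_i(t)-z_i(0)|\le43w$ on $[0,T]$.

*Proof.* Where $b(q_i)=\varepsilon$, we have $\xi_i>-\varepsilon$, and so
$$\dot q_i\le\nu/w+\lambda\sqrt\varepsilon<1/T.$$
Hence $q_i$ cannot cross such an interval, of length $\pi$, upward within time $T$. Likewise, it cannot cross downward an interval on which $b=2\pi-\varepsilon$. Every interval of length $7\pi$ contains one of each kind, so $|q_i(t)-q_i(0)|\le7\pi$. By (1), $|\rho_i(t)-\rho_i(0)|\le42w$.

Let $S_{\min}>w$ be the minimum of $S(q_i)$ on $[0,T]$. Then $\rho_i(0)\le S_{\min}+41w\le42S_{\min}$, while $|\beta_i(t)-\beta_i(0)|\le\nu T/S_{\min}$. The angular motion therefore adds at most $42w/50$. ∎

**Theorem 1.** Let $\mathbb G$ be rooted, let the formation be admissible, and let $0<\delta\le\Delta_c$. For any chosen spanning tree, any $\omega$ and any target motion, the local law (3) solves the formation problem and is $(\delta,\delta/1000)$-safe. Every solution reaches $\mathcal F$ in finite time and then rotates at rate $\omega$. The path of $z_i$ has length $O(L^2/\delta+NL)$, where $L=\max\{\rho_i(0),R_i\}$.

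*Proof.* *Convergence.* For $t\ge T$, the phases agree and
$$\dot x_i=-\nu\operatorname{sat}\big(\sigma(3x_i/w)\big). \tag{5}$$
Each $x_i$ reaches $0$ monotonically in finite time. By (2), the state is then in $\mathcal F$.

*Safety.* Take agents with different goals and initial distance at least $200w$. By Lemma 6, they remain $114w$ apart until time $T$. One of them starts at radius at least $100w$, so its radius at $T$ exceeds $20w$. Their goals are at least $200w$ from each other and from $0$. By (2) and (5), Lemma 3 applies from time $T$ and gives distance at least $w/5=\delta/1000$.

If $\rho_i(0)\ge\delta$, then $\rho_i\ge157w$ until $T$. Afterwards $\rho_i$ moves monotonically to $R_i\ge\delta$.

*Stability.* Let $E=\max_i|\xi_i|$. While $E<\varepsilon$, no $\zeta_i$ lies in $2\pi\mathbb Z$, and $\dot\xi_i=\lambda\sigma(\xi_{P(i)})-\lambda\sigma(\xi_i)$. So $E$ does not increase, and it vanishes by time $2N\sqrt{E(0)}/\lambda$. This time tends to zero as the initial state approaches $\mathcal F$, and the velocities in (4) are bounded. Afterwards the phases agree and no $|x_i|$ increases. Hence $\mathcal F$ is stable.

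*Length.* On $[0,T]$ we have $r_i'\le3S=O(L)$, $|\dot q_i|=O(N/T)$ and $\rho_i|\dot\beta_i|\le2\nu$. This contributes $O(NL)$. The agent then follows its route through $O(L/\delta)$ turns, each of length $O(L)$. The part of the route with $\theta\le\phi_1$ is a logarithmic spiral of length $O(w)$. ∎

## IV. Sampled-data control law in local frame

The agents now sample synchronously with period $h$. Each holds its feedback velocity constant, as a vector in the plane, until the next sample. We assume *exact feedforward*: either $v_0$ is constant on each sampling interval and is held too, or $v_0(t)$ is added continuously.

### A. Controller design

Let $\delta\le\Delta$, and put $K=5N^2$ and $\eta=w/(10^4N^2)$.

**Routes.** Use the profile $S(\theta)=w+4we^\theta$ for $\theta\le0$ and $S(\theta)=5w+2w\theta/\pi$ for $\theta\ge0$. For each distinct goal $a$, choose a point $\tilde a=Z(s^*,0)$ on its ray with $|a-\tilde a|\le2w$. Let $\Gamma_i$ be the route to $\tilde a_i$. Bend the road by the map
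$$H(z)=z+\sum_a(a-\tilde a)\max\Big\{0,1-\frac{|z-\tilde a|}{20w}\Big\}.$$
The summands have disjoint supports, all contained in $\{|z|\ge178w\}$. Thus $H(\tilde a)=a$, $|H(z)-z|\le2w$, and $H-\mathrm{id}$ is $0.1$-Lipschitz. The curve $H\circ\Gamma_i$ is $5$-Lipschitz. Its *waypoints* are $W_{i,n}=H(\Gamma_i(n\eta))$, $n\in\mathbb Z$, and $W_{i,0}=a_i$.

For an integer $m\ge0$, call $[16mw,(16m+16)w)$ a *cell* and $[(16m+2)w,(16m+14)w]$ its *core*. As $S$ runs from $(16m+5)w$ to $(16m+11)w$, the angle $\theta$ increases by $3\pi$. Meanwhile the modulus of $H\circ\Gamma_i$ stays within $3w$ of $S$, and its argument stays within $0.02$ of $\theta$. So this curve meets every ray at a radius in every core.

**Reading a position.** The radii $|W_{i,n}|$ have no accumulation point in $(0,\infty)$. For each $i$ we can therefore choose disjoint open intervals $I_{i,n}\subset(0,\infty)$, lying within $\eta$ of $|W_{i,n}|$, with $R_i\in I_{i,0}$. Define the phase, modulo $2\pi$, by
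$$\psi_i=\beta_i-\arg W_{i,n}\quad\text{if }\rho_i\in I_{i,n},$$
and by $\psi_i=\beta_i$ if there is no such $n$.

A *message* is a pair $(\tau,\ell)$ consisting of a timer and a priority. It is either *null*, $(0,0)$, or has integer entries $1\le\tau\le2N$ and $0\le\ell\le N$. Messages are represented by radii:

- In each $I_{i,n}$ with $n\ne0$, assign a different radius to each message.
- In $I_{i,0}\setminus\{R_i\}$, assign to the non-null messages disjoint sequences of radii tending to $R_i$.
- Read every remaining radius, including $R_i$, as null.

Agent $i$ can now compute the message and the angle $\psi_j-\beta_i$ for every $j\in\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$ from its current measurements.

**Updating the phase.** Let $\bar\tau=\max_{j\in\bar{\mathcal N}_i}\tau_j$. Agent $i$ selects a new phase $\psi_i^+$ and a new message as follows, breaking ties by label.

- (P1) If $\bar\tau=0$, it keeps its phase. The new message is null if all phases in $\bar{\mathcal N}_i$ agree. Otherwise it is the *alarm* $(2N,0)$.
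- (P2) If $\bar\tau>N$ and some neighbor has timer $0$, it copies that neighbor's phase and takes the message $(\bar\tau-1,0)$. If $\bar\tau>N$ and there is no such neighbor, it keeps its phase and takes $(\bar\tau-1,i)$.
- (P3) If $1\le\bar\tau\le N$, it finds the $j\in\bar{\mathcal N}_i$ with least $\ell_j$ among those with $\tau_j>0$. It copies $\psi_j$ and takes $(\bar\tau-1,\ell_j)$, or null if $\bar\tau=1$.

**Moving.** The next waypoint index $n^+$ is chosen as follows.

- (M1) If $\rho_i\in I_{i,n}$ and $\rho_i|e^{\iota\psi_i^+}-e^{\iota\psi_i}|\le\eta$, then $n^+=n-\operatorname{sgn}n$.
- (M2) Otherwise, take the least $x$ for which $e^{\iota\psi_i^+}H(\Gamma_i(x))$ lies on the ray of $z_i$, with modulus in the core of the cell containing $\rho_i$. Set $n^+=\lfloor x/\eta\rfloor$.

Let $\rho_i^+\in I_{i,n^+}$ be the radius assigned to the new message. If $n^+=0$, take $R_i$ for the null message. For any other message, take the first term of its sequence that lies within $E_i$ of $R_i$, where
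$$E_i=\max_{j\in\bar{\mathcal N}_i}\max\big\{|\rho_j-R_j|,\ w|e^{\iota\psi_j}-e^{\iota\psi_i}|\big\}.$$
This is well defined, since $E_i=0$ makes the new message null by (P1).

In the local frame at the sampling instant, the controller is
$$u_i^i=\frac1h\Big(\rho_i^+e^{\iota(\omega h+\psi_i^+-\beta_i+\arg W_{i,n^+})}-\rho_i\Big)+v_0^i. \tag{6}$$
It depends only on current local measurements. At the next sample, the agent has exactly the selected index, phase and message.

### B. Analysis of convergence and safety

Step $k$ refers to time $kh$.

**Lemma 7.** If $\mathbb G$ is rooted, then from step $K$ on all messages are null and all phases are equal and constant.

*Proof.* Order the strongly connected components so that edges between them point forward. Every component but the first has an edge from an earlier one. Consider a component $\mathcal C$, and suppose that from step $k_0$ all earlier components have null messages and a common constant phase $\psi^*$. It suffices to extend this property to $\mathcal C$ by step $k_0+5N$.

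Without an alarm, the largest timer in $\mathcal C$ falls by one at each step until it is zero. Suppose that $\mathcal C$ has no alarm at steps $k_0+1,\dots,k_0+2N+1$. Then at step $k_0+2N$ all its timers are zero, and the phases agree along every edge ending in $\mathcal C$. Rule (P1) preserves this state, as required.

Otherwise, an alarm occurs at a step $k_1$ in that range. Timers spread by one edge per step, so all timers in $\mathcal C$ are positive at steps $k_1+N-1,\dots,k_1+2N-1$. Hence no alarm occurs at steps $k_1+N,\dots,k_1+2N$. Let $k_2$ be the last alarm step in $[k_1,k_1+N-1]$. At step $k_2+N-1$, every timer in $\mathcal C$ equals $N+1$.

All of $\mathcal C$ now applies (P2) once, and the neighbors with timer zero are exactly those outside $\mathcal C$. After this step the priority determines the phase, and priority $0$ corresponds to $\psi^*$. Priority $0$ occurs unless $\mathcal C$ is the first component.

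Then (P3) is applied $N$ times. It spreads the least priority and its phase throughout $\mathcal C$, and ends with null messages at step $k_2+2N\le k_0+5N$. Rule (P1) preserves the result. ∎

**Lemma 8.** We have $|z_i(kh)-z_i(0)|\le17w$ for $k\le K$. Every step changes $z_i$ by at most $17w$, and a step of type (M1) changes it by at most $8\eta$.

*Proof.* Under (M1), the phase change contributes at most $\eta$, the two radial offsets at most $2\eta$, and the change of waypoint at most $5\eta$. A step of type (M2) is a radial move into the core of the current cell, followed by a move of at most $6\eta$. Apart from these radial moves, the total distance moved in $K$ steps is at most $8\eta K=w/250$.

After the first radial move, the radius therefore stays within $w/250$ of one core, say that of cell $m$. In particular, the cell never changes again. The angle subsequently changes by at most $1/(250(16m+1))$, and the cell has outer radius $(16m+16)w$. The total displacement is thus at most $w/250+16w+16w/250<17w$. ∎

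**Theorem 2.** Let the formation be admissible, and let $0<\delta\le\Delta$, $h>0$ and $|\omega|h\le\pi/2$. Assume exact feedforward. The law (6) is designed without knowledge of the graph, and on every rooted $\mathbb G$ it has the following properties.

i) From every state with all $\rho_i>0$, the sampled state reaches $\mathcal F$ in finitely many steps and then rotates by $\omega h$ per step.

ii) The law is $(\delta,\delta/1600)$-safe, including between samples.

iii) The set $\mathcal F$ is locally exponentially stable for the sampled dynamics.

*Proof.* i) From step $K$ on, Lemma 7 shows that only (M1) is used. Each index $n_i$ moves by one per step until it is zero. Since the messages are null, this ends with $z_i=e^{\iota\psi}a_i$ for the common phase $\psi$.

ii) Let $z_i,z_i^+$ be the values at steps $k,k+1$. For $\mu\in[0,1]$,
$$e^{-\iota\omega kh}(p_i-p_0)(kh+\mu h)=(1-\mu+\mu e^{\iota\omega h})z_i+\mu e^{\iota\omega h}(z_i^+-z_i). \tag{7}$$
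The factor multiplying the first $z_i$ is the same for all agents and has modulus at least $1/\sqrt2$.

Take two agents as in Definition 3. By Lemma 8 and (7), their distance until time $Kh$ is at least $166w/\sqrt2-34w>80w$.

From step $K$ on, $z_i$ is within $\eta$ of $e^{\iota\psi}H(\Gamma_i(n_i\eta))$. At step $K$, the two points $\Gamma_i(n_i\eta)$ are at least $161w$ apart, and one has modulus at least $80w$. The ends of their routes are at least $196w$ from each other and from $0$. Lemma 3 therefore keeps these points $w/5$ apart, and their images under $H$ stay $0.18w$ apart. By (7) and Lemma 8, the distance between the agents is always at least
$$\frac{0.18w-2\eta}{\sqrt2}-16\eta>\frac w8=\frac{\delta}{1600}.$$

If $\rho_i(0)\ge\delta$, the same estimates and the monotonicity of $|\Gamma_i|$ give $\rho_i\ge177w$ at all samples. Between samples, $\rho_i\ge177w/\sqrt2-17w>\delta/2$.

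iii) Let $E$ be the maximum of all $|\rho_j-R_j|$ and all $w|e^{\iota\psi_j}-e^{\iota\psi_l}|$. Near $\mathcal F$ we have $\rho_j\in I_{j,0}$ and $\psi_j=\beta_j-d_j$, so $E$ is comparable to the distance from $\mathcal F$. For small $E$, rule (M1) applies with $n=0$. Phases are only copied, and the new radial errors are at most $E$. Thus $E$ does not increase, and by Lemma 7 it is zero from step $K$ on. ∎

## V. Counterexamples and lower bounds

### A. The earlier controller

With unit weights and the constants of [1], the law given there is
$$\dot\rho_i=\lambda\gamma\rho_i(R_i^2-\rho_i^2)f_i,\qquad \dot\alpha_i=\lambda\mu f_i,\qquad f_i=c+\mu\sum_{j\in\mathcal N_i}\tanh(\hat\alpha_{ij}-d_{ij}).$$
Here $d_{ij}\in[0,2\pi)$ is the desired spacing, and $\hat\alpha_{ij}$ starts in $[0,2\pi)$ and is followed continuously. Three examples explain why we changed the controller.

*Collisions.* Take a star with root $1$, $d_2=d_3$ and $R_2<R_3$. Start agents $1$ and $3$ in place, and agent $2$ far out on the ray of agent $3$. All $f_i$ remain equal, so agent $2$ runs through agent $3$.

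*Convergence.* Take a directed ring with $d_{12}=d_{23}=d_{31}=2\pi/3$. Start at the desired radii with all three angular distances equal to $4\pi/3$. Again all $f_i$ remain equal, and the wrong pattern rotates forever. Theorem 1 of [1] therefore needs a condition on the initial angles.

*Sampling.* If the velocity is held along a straight line, one step from $\mathcal F$ multiplies each radius by $\sqrt{1+(h\lambda\mu c)^2}$. So $\mathcal F$ is not invariant. The polar recursion analyzed in Theorem 2 of [1] omits this effect.

### B. Limits of all local laws

**Theorem 3.** Let $N\ge4$, $\mathcal N_1=\emptyset$, and $\mathcal N_i=\{1\}$ for $i>1$. Let the goals be distinct and the target static. Consider any continuous-time local law that solves the formation problem.

i) Some solution with pairwise distinct initial positions has a collision.

ii) Suppose that agents starting at least $\delta$ apart never meet, and let $L\ge100\delta$. Then, in some solution with $\rho_1\equiv R_1$, an agent starts within distance $L$ of the target and travels at least $L^2/(70\delta)$ in coordinates rotating with agent $1$.

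*Proof.* Start agent $1$ at radius $R_1$. Its radius solves a scalar autonomous equation, so it cannot cross an interval in both directions and is monotone. It converges to $R_1$, hence is constant, and agent $1$ rotates at a constant rate. Use coordinates in which it rests at $a_1$. The other agents then obey decoupled autonomous equations. By stability, resting at $a_i$ is a solution for agent $i$.

For $x\ne0$ and $i\in\{2,3,4\}$, fix a solution $\gamma_{i,x}$ starting at $x$, and put $\gamma_{i,x}(\infty)=a_i$. Let $Q(x)$ be the union of the three paths from $x$.

Given three nonzero points $x_1,x_2,x_3$, the nine paths form a map of $K_{3,3}$. By Lemma 1,
$$\gamma_{i,x_k}(t)=\gamma_{j,x_l}(t')\qquad\text{for some }i\ne j,\ k\ne l.$$
The goals are distinct, so $t$ and $t'$ are not both infinite. After exchanging the two paths if necessary, one of the following holds.

- (A) $t=\infty$. Agents $i,j$ collide when started at $a_i,x_l$.
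- (B) $t\le t'<\infty$. Agents $i,j$ collide when started at $x_k$ and $y=\gamma_{j,x_l}(t'-t)\in Q(x_l)$.

i) Each $Q(x)$ is compact and has zero area, so it is nowhere dense. Take disjoint open discs $B_1,B_2,B_3$ that avoid $0$ and the goals. For every $x\in B_1$, the set $Q(x)$ misses some rational subdisc of $B_2$ and some rational subdisc of $B_3$. By Baire's theorem, one pair of subdiscs works for a set of points $x$ that is dense in a subdisc of $B_1$.

Shrink the three discs accordingly, and repeat with $B_2$ and then $B_3$ in the role of $B_1$. We can then choose $x_k\in B_k$ with $x_k\notin Q(x_l)$ for all $k\ne l$.

In case (B), if $y=a_1$, then agent $j$ started at $x_l$ hits agent $1$. Otherwise, in either case, the two starting points differ from each other and from $a_1$. Placing the remaining agents at unoccupied points proves i).

ii) Take the points of the square grid of spacing $3\delta$ that lie within distance $L$ of $0$. Delete $0$ and the points at distance less than $\delta$ from $a_2$, $a_3$ or $a_4$. The number remaining is
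$$M\ge\Big(\frac{\sqrt2L}{3\delta}-1\Big)^2-4\ge\frac{L^2}{5\delta^2}.$$
For distinct remaining points, draw an arrow $x\to x'$ if $Q(x)$ comes within $\delta$ of $x'$. For any three such points, the hypothesis excludes (A), and in (B) it forces $|x_k-y|<\delta$. So every triple contains an arrow.

By Mantel's theorem, a triangle-free graph on $M$ vertices has at most $M^2/4$ edges. There are thus at least $M(M-2)/4$ arrows, and some point has at least $(M-2)/4$ outgoing ones. One of its three paths comes within $\delta$ of at least $(M-2)/12$ other grid points. The discs of radius $\delta$ about grid points are at least $\delta$ apart. This path therefore has length at least $\delta(M-2)/12\ge L^2/(70\delta)$. ∎

For $\delta\le\Delta_c$ and $L\ge\max\{100\delta,N\delta,\max_iR_i\}$, this lower bound matches Theorem 1 up to an absolute constant.

## VI. Conclusions

With exact measurements, agents that do not sense each other can still avoid collisions while forming a pattern over a fixed rooted digraph. Under the conditions of Theorems 1 and 2, memoryless local laws converge in finite time from every initial state off the target. They also preserve a fixed fraction of a prescribed initial separation between agents with different goals. This answers the collision question of [1] for redesigned controllers, while the original controller can collide. Theorem 3 shows that, in continuous time, neither an initial separation condition nor long paths can be avoided in general.

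We have not optimized the constants. Two questions remain open: whether comparable guarantees hold under measurement noise, and whether the continuous-time law can dispense with the chosen tree and the restriction to $\Delta_c$.

## References

[1] C. Wang, S. Li, W. Xia, J. Sun and G. Xie, "Formation control for multiple agents with local measurements: continuous-time and sampled-data-based cases," arXiv:1909.04819, 2019.

[2] K.-K. Oh, M.-C. Park and H.-S. Ahn, "A survey of multi-agent formation control," *Automatica*, vol. 53, 2015.

[3] A. Sarlette and R. Sepulchre, "Synchronization on the circle," arXiv:0901.2408, 2009.

[4] M. I. El-Hawwary and M. Maggiore, "Distributed circular formation stabilization for dynamic unicycles," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[5] J. Zhao, Y. Wu and H. García de Marina, "Almost-global planar formation control on any connected graph without a common orientation," arXiv:2611.27595, 2026.

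[6] C. Wang, G. Xie and M. Cao, "Forming circle formations of anonymous mobile agents with order preservation," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[7] C. Wang and G. Xie, "Limit-cycle-based decoupled design of circle formation control with collision avoidance for anonymous agents in a plane," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[8] A. Franchi, P. Stegagno and G. Oriolo, "Decentralized multi-robot encirclement of a 3D target with guaranteed collision avoidance," arXiv:1307.7170, 2013.

[9] S. Singh, A. Singh, A. Tiwari, L. Briñón-Arranz and K. Fujisawa, "Safe circumnavigation on heterogeneous orbits: a range-only HOCBF-QP framework for nonholonomic multi-agent systems," arXiv:2611.09112, 2026.

[10] S. P. Bhat and D. S. Bernstein, "Finite-time stability of continuous autonomous systems," *SIAM J. Control Optim.*, vol. 38, 2000.

[11] Z. Bouzid, S. Dolev, M. Potop-Butucaru and S. Tixeuil, "RoboCast: asynchronous communication in robot networks," arXiv:1006.5877, 2010.

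[12] G. A. Di Luna, P. Flocchini, N. Santoro and G. Viglietta, "TuringMobile: a Turing machine of oblivious mobile robots with limited visibility and its applications," arXiv:1709.08800, 2017.

[13] S. Dolev, *Self-Stabilization*. MIT Press, 2000.

[14] M. Bestvina, M. Kapovich and B. Kleiner, "Van Kampen's embedding obstruction for discrete groups," arXiv:math/0010141, 2000.
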